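# Order-Preserving Propagation for Weighted CSPs: A Classification of the Achievable Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds arc consistency and ∅-inverse consistency (∅-IC) have a unique closure because their rules are order preserving. Stronger soft arc consistencies lack this property. We determine how strong a lower bound can be obtained from arbitrary order-preserving rules of bounded arity, for every finite language that contains equality and the constants.

Let λ be the sum of the minima of the individual cost functions over feasible assignments, and let g be the optimum minus λ. The answer depends on a parameter c of the language, its *conflict number*. If the hard constraints have bounded width and c is finite, polynomial propagation can always reach λ + Ω(g^{1/c}), and this is optimal in the worst case up to a factor polylogarithmic in the number n of variables. If c is infinite, only a polylogarithmic part of a polynomial gap can be guaranteed. Polynomial propagation is exact iff the width is bounded and c = 1, and then crisp consistency followed by ∅-IC suffices. For minimum cut networks, proving a bound s ≤ n^{1/41} has worst-case complexity n^{Θ(s)}, even when the optimum is much larger than s. The limitations extend to branch-and-bound on the original variables, without learning.

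## 1. Introduction

The Weighted Constraint Satisfaction Problem (WCSP) asks for an assignment that satisfies hard constraints and minimizes a sum of cost functions. Exact solvers explore a search tree, and their efficiency depends on the lower bound computed at each node.

One family of bounds moves costs between cost functions. It includes directional arc consistency (Cooper & Schiex, 2004), virtual arc consistency (VAC) and optimal soft arc consistency (OSAC) (Cooper et al., 2010). These bounds are strong, but the resulting network depends on choices made during enforcement.

A second family works like crisp propagation: information accumulates, and more information never weakens a deduction. Such *order-preserving* rules can be combined and scheduled freely, and always lead to the same closure (Apt, 1999). Models with cost variables (Petit, Régin, & Bessière, 2000) belong to this family. So does BAC$^\varnothing$, the combination of bounds arc consistency and ∅-IC due to Zytnicki, Gaspin, de Givry, and Schiex (2009). These authors remark that confluence is rare among soft consistencies, prove that BAC$^\varnothing$ is stronger than bounds consistency on the model with cost variables, and suggest strengthening it along the lines of VAC. How far can such strengthening go if order preservation is kept?

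We answer this question, up to polylogarithmic factors, for every finite language containing equality and the constants. The rules may be arbitrary nondecreasing functions of a bounded number of registers, with ranges of any size. The reference point is the bound λ that ∅-IC gives after perfect filtering of the hard constraints. A *conflict* is a minimal set of cost functions that cannot all be at their minimum together, and $c$ is the largest possible size of a conflict. For bounded width and finite $c$, polynomial propagation recovers the $c$-th root of the gap between λ and the optimum, and essentially no more in the worst case. For infinite $c$, it may recover only a polylogarithmic amount (Theorem 3.3).

For minimum cut networks, we then show that enumerating the small cuts is optimal up to a constant in the exponent (Theorem 7.1). In particular, polynomial propagation stays below a *constant* on some networks that consist of disjoint paths and have a polynomially large optimum. Moving costs solves these networks in linear time. Finally, we show that branching does not repair these weaknesses in less than exponential time (Corollary 8.2).

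## 2. Definitions and Notations

Logarithms are in base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 Weighted Constraint Networks

**Definition 2.1** *A language Γ over a finite domain $D$ of size $d\ge2$ is a finite set of relations and of cost functions with values in $\{0,\dots,W\}$, where $W\ge1$, all of arity at most $r$. It contains the equality relation and the unary relation $\{v\}$ for every $v\in D$.*

*An* item *is a member of Γ applied to a tuple of variables among $x_1,\dots,x_n$. It is either a constraint or a cost function. A weighted constraint network is a set of items.*

A cost function with forbidden tuples is thus written as two items. An assignment is *feasible* if it satisfies all the constraints. We denote by $\mathrm{opt}(P)$ the least total cost of a feasible assignment of $P$, or $\infty$ if there is none.

**Definition 2.2** *In a feasible network $P$, let $\lambda_w$ be the minimum of the cost function $w$ over the feasible assignments. A feasible assignment* minimizes *$w$ if it gives it cost $\lambda_w$. We set $\lambda(P)=\sum_w\lambda_w$ and $\mathrm{gap}(P)=\mathrm{opt}(P)-\lambda(P)$.*

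Enforcing ∅-IC moves the minimum of each cost function to the lower bound $w_\varnothing$. It yields $\lambda(P)$ once all tuples that extend to no feasible assignment have been forbidden.

**Definition 2.3** *An $\ell$-strategy is a nonempty set of partial assignments, each on at most $\ell$ variables and violating no constraint whose scope it covers. It must be closed under restriction, and each member on fewer than $\ell$ variables must extend, within the set, to any further variable. Γ has* bounded width *if, for some $\ell$, every network with an $\ell$-strategy is feasible.*

### 2.2 Propagation Schemes

We fix an arity $b\ge2$. Hidden constants may depend on Γ and $b$.

**Definition 2.4** *A* scheme *for $n$ variables has finitely many* registers*, each ranging over a finite totally ordered set. Every possible item has a Boolean register, initially 1 iff the item is in the network. The other registers have fixed initial values. One of them, $w_\varnothing$, takes values in $[0,\infty]$. A* rule *has the form*
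$$z\leftarrow\max\{z,\,f(z_1,\dots,z_b)\},$$
*where $f$ is nondecreasing. A* run *is a sequence of rule applications, or* steps*. The scheme is* sound *if $w_\varnothing\le\mathrm{opt}(P)$ after every run on every network $P$.*

Every run stays below every common fixpoint that lies above the initial state, so the closure is unique. A family of schemes is *polynomial* if it has polynomially many rules and can reach its closure in polynomially many steps.

**Example 2.5** For BAC$^\varnothing$ with upper bound $k$, take registers $\inf(x)$, $\sup(x)$ (in reverse order) and $\Delta^w$, the minimum of $w$ over the current intervals. A violated constraint costs $k$ and an absent item costs 0. The bound $\inf(x)$ is moved past the value $v$ when $\inf(x)\ge v$ and
$$\sum_{w\text{ not on }x}\Delta^w+\sum_{w\text{ on }x}\ \min_{x=v}w\ \ge\ k .$$
This condition is order preserving, and the sums can be split using extra registers. The output is $\min\{k,\sum_w\Delta^w\}$, or $k$ if a domain becomes empty.

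Bounds consistency on a crisp model with constraints of bounded arity is also a scheme, whatever its auxiliary variables and their domain sizes. Arc consistency, path consistency and shaving are further examples.

A scheme depends on $n$ but not on the network. This also covers schemes tailored to one network: give each possible item a Boolean variable that switches it on, and regard the inputs as branching decisions on the switches.

A *circuit* has one Boolean input per item. Each gate computes a nondecreasing function of at most $b$ inputs or earlier gates, with values in a finite totally ordered set. These are the monotone real circuits of Pudlák (1997). A circuit $C$ is *sound* if $C(P)\le\mathrm{opt}(P)$ for all $P$.

**Lemma 2.6** *For every sound scheme with at most $T$ rules, there is a sound circuit with at most $3T^2$ gates whose output is at least the value of $w_\varnothing$ after any run of at most $T$ steps.*

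**Proof:** Apply all the rules in a fixed order, $T$ times. This run is computed with two gates per step. It contains every run of at most $T$ steps as a subsequence. Since rules are order preserving and never lower a register, it ends in a state at least as large. □

The limitations below therefore hold even if the schedule is chosen with full knowledge of the network.

## 3. The Conflict Number

**Definition 3.1** *A* conflict *of a feasible network is an inclusion-minimal set of cost functions that no feasible assignment minimizes simultaneously. The* conflict number *$c(\Gamma)$ is the supremum of the sizes of conflicts in networks over Γ, or 1 if there is no conflict.*

Every conflict has at least two elements.

**Example 3.2** Let $D=\{0,1\}$. The following languages have bounded width.

- Horn clauses with the cost function $x\mapsto x$ have $c=1$, because the least feasible assignment minimizes every cost function.
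- The clause $x_1\vee\dots\vee x_h$ with the same cost function describes hitting set, or vertex cover if $h=2$. Here $c=h$: if variables that can separately be 0 cannot be 0 together, a single clause is responsible.
- The language $\Gamma_{\rm cut}$ consists of equality, the constants, and the cost function equal to 1 if $x\ne x'$ and to 0 otherwise. Its networks are minimum cut problems. A path of two or more cost functions between a variable fixed to 0 and one fixed to 1 is a conflict, so $c=\infty$.

**Theorem 3.3 (Classification)** *Let Γ be a language and $c=c(\Gamma)$. There is a constant α such that the following hold.*

1. *If Γ has bounded width and $c<\infty$, a sound polynomial scheme reaches $w_\varnothing=\infty$ on infeasible networks, and on feasible ones*
$$w_\varnothing\ \ge\ \lambda(P)+\tfrac14\big(\mathrm{gap}(P)/(cW)\big)^{1/c}.$$
2. *Let $2\le c<\infty$, $m\ge2$ and $T\ge n\ge\alpha m\log^3T$, with $n\ge2$. For every sound scheme with at most $T$ rules, there is a feasible network $P$ with $\mathrm{gap}(P)\ge m$ on which every run of at most $T$ steps gives*
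$$w_\varnothing\ \le\ \lambda(P)+\alpha\,m^{1/c}\log^3T.$$
3. *Let $c=\infty$, $m\ge2$ and $T\ge n\ge m^\alpha\log^3T$, with $n\ge2$. The same conclusion holds with $w_\varnothing\le\lambda(P)+\alpha\log^7T$.*
4. *Suppose that Γ does not have bounded width, that $T$ is polynomial in $n$, and that $n$ is large enough. For every sound scheme with at most $T$ rules, there is an infeasible network on which every run of at most $T$ steps leaves $w_\varnothing=0$.*

Part 1 is proved in Section 4 and the other parts in Section 6. Part 4 concerns crisp constraints only and is known in substance (see Section 9).

Recall that a *polymorphism* is an operation on $D$ which, applied coordinatewise, preserves every relation of Γ.

**Corollary 3.4 (Exact propagation)** *The following are equivalent:*

- *(a) some sound polynomial scheme reaches $\mathrm{opt}(P)$ on every network over Γ;*
- *(b) Γ has bounded width and $c(\Gamma)=1$, that is, $\mathrm{opt}=\lambda$ on all feasible networks;*
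- *(c) Γ has bounded width and a binary polymorphism $f$ such that $\varphi(f(t,t'))\le\min\{\varphi(t),\varphi(t')\}$ for every cost function $\varphi\in\Gamma$ and all tuples $t,t'$.*

**Proof:** Part 1 of the theorem shows that (b) implies (a). Parts 2 to 4, with $m$ a small power of $n$, give the converse. Under (c), combining minimizers of the individual cost functions by $f$ gives a common minimizer, hence (b).

Assume (b), and take $D^2$ as the set of variables. Put each relation $R$ on the tuples $((t_1,t'_1),(t_2,t'_2),\dots)$ with $t,t'\in R$, and put each cost function on every tuple of variables. The feasible assignments are the binary polymorphisms, among them the two projections. A common minimizer of all cost functions therefore satisfies (c). □

## 4. Enhancing ∅-IC

To go beyond λ, we split the cost functions into groups and count one conflict per group. The partitions are fixed in advance by hashing, so the scheme has no choice to make.

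**Proof of Theorem 3.3, part 1:** Let $\ell$ witness bounded width. Mark a partial assignment on at most $\ell$ variables in three cases: it violates a constraint; it has a marked restriction; or it has fewer than $\ell$ variables and all its extensions to some further variable are marked. This is a polynomial set of order-preserving rules. It marks the empty assignment iff there is no $\ell$-strategy, that is, iff the network is infeasible. Since Γ contains the constants, copies of these rules detect which assignments of at most $cr$ variables have no feasible extension.

Let $\mathcal E$ be the set of all possible cost function items. For $S\subseteq\mathcal E$ with $|S|\le c$, let $o(S)$ be the minimum, over feasible assignments, of the total cost of the members of $S$ present in the network. It is $\infty$ for an infeasible network. It is computed from the registers above by order-preserving rules. So is, for any group $\mathcal G\subseteq\mathcal E$,
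$$\beta(\mathcal G)=\max_{S\subseteq\mathcal G,\ |S|\le c}\Big(o(S)+\sum_{w\in\mathcal G\setminus S}o(\{w\})\Big).$$
The sum of β over the groups of a partition of $\mathcal E$ is a sound bound. It exceeds $\lambda(P)$ by at least the number of groups that contain a conflict.

Embed $\mathcal E$ in a field of size $2^j=O(|\mathcal E|+1)$. Take a polynomial of degree less than $2c$ over this field and a power of two $p\le2^j$. The first $\log p$ bits of its values partition $\mathcal E$ into $p$ groups. The scheme outputs the best bound over these polynomially many partitions.

Consider a maximal family of $m$ disjoint conflicts. The remaining cost functions have a common minimizer, so $\mathrm{gap}(P)\le cWm$. We may assume $m\ge1$. Let $p$ be the largest power of two with $p^c\le m$, and choose the polynomial at random.

The groups of any $2c$ items are then independent and uniform. The number $X$ of our conflicts inside a given group is thus a sum of pairwise independent indicators, with $\mathbb EX\ge1$. Hence
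$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX+(\mathbb EX)^2}\ge\frac12 .$$
Some partition therefore has at least $p/2\ge m^{1/c}/4$ groups containing a conflict. □

## 5. Approximating Order-Preserving Computations

Our negative results use the approximation method (Razborov, 1985; Alon & Boppana, 1987), with a probabilistic closure as in Rossman (2014). We need a version with ordered values and with an adversary who answers queries. Fix an integer $q\ge1$ and let $\ell=bq$.

**Definition 5.1** *A* test system *consists of the following.*

- *A finite family $\mathcal T$ of sets, called* terms*, closed under subsets.*
- *A random* negative test *$y$, with a network $P_y$. It* accepts *a nonempty family of terms, closed under subsets. Every term is accepted with probability at least $\pi>0$.*
- *A random* positive test *σ, with a network $P^\sigma$, a set of* queries *and a nonempty set of* replies*. A reply assigns an answer, which is a term, to every query. The union of its answers to any $\ell$ queries is a term.*

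*A* tree of depth $t$ *for σ asks at most $t$ queries, each depending on the earlier answers. Its* outcome *under a reply is the union of the answers received.*

*We require* locality*: for every item of $P^\sigma$ there is a tree of depth $q$ such that the item belongs to $P_y$ whenever $y$ accepts an outcome of this tree.*

Let $a$ map $\mathcal T$ to a finite totally ordered set. We write $\hat a(y)$ for the largest value of a term accepted by $y$. We write $\mathrm{val}_t(a,\sigma)$ for the maximum, over trees of depth $t$, of the least value of an outcome.

**Definition 5.2** *The map $a$ is* ε-closed *if, for every term τ,*
$$\Pr\big[\,y\text{ accepts }\tau\text{ and no term of value greater than }a(\tau)\,\big]>\varepsilon .$$

A test that accepts τ accepts its subsets, so a closed map is nondecreasing under inclusion.

**Lemma 5.3** *Suppose that every ε-closed map $a$ satisfies $\Pr_\sigma[\mathrm{val}_q(a,\sigma)<\mathrm{val}_\ell(a,\sigma)]\le\delta$. Let $C$ have at most $G\ge1$ gates, where $G\delta<1$ and $G|\mathcal T|\varepsilon<\pi/2$. Then there are a test σ and a term τ such that*
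$$\Pr\big[\,C(P_y)\ge C(P^\sigma)\ \big|\ y\text{ accepts }\tau\,\big]>1/2 .$$

**Proof:** We first show how to close a map $a$. Call $(\tau,\nu)$ a violation if $\nu>a(\tau)$ and
$$\Pr[y\text{ accepts }\tau\text{ and }\hat a(y)<\nu]\le\varepsilon .$$
While violations exist, choose one with ν largest and set $a(\tau)=\nu$. This changes $\hat a$ with probability at most ε. It does not change the event $\hat a(y)<\nu'$ for any $\nu'>\nu$. The successive values of ν are thus nonincreasing, and each term is raised at most once.

The final map is ε-closed. For a term of top value this follows from $\pi>\varepsilon$. For any other term τ, take for ν the successor of $a(\tau)$.

We now build, for each input or gate $g$, a nondecreasing map $a_g$ such that
$$\hat a_g(y)\le g(P_y)\qquad\text{and}\qquad\mathrm{val}_q(a_g,\sigma)\ge g(P^\sigma)$$
for all tests not discarded so far. For an input, let $a_g(\tau)=1$ iff the item is in $P_y$ for every $y$ accepting τ. The first inequality is immediate and the second is locality.

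For $g=f(g_1,\dots,g_b)$, start from the map $f(a_{g_1},\dots,a_{g_b})$. It satisfies the first inequality. Running the $b$ trees in succession shows that it satisfies the second with $\ell$ in place of $q$. Let $a_g$ be its closure. Discard the tests $y$ on which closing changed $\hat a$, and the tests σ with $\mathrm{val}_q(a_g,\sigma)<\mathrm{val}_\ell(a_g,\sigma)$. Their probabilities are at most $|\mathcal T|\varepsilon$ and δ.

At the output gate $g$ some σ remains, so some term has $a_g(\tau)\ge C(P^\sigma)$. Every remaining $y$ that accepts τ has $C(P_y)\ge a_g(\tau)$. The discarded negative tests have probability less than $\pi/2$. □

Closed maps will be controlled by the spread lemma, which originates with Alweiss, Lovett, Wu, and Zhang (2021). We use the following result of Bell (2023, Theorem 3).

Let $H$ be a family of sets of size at most $t$. Suppose that $\sum_{S\in\mathcal G}p^{|S|}>1/2$ whenever every member of $H$ contains a member of $\mathcal G$. Keep each element independently with probability $48p\log(t/\varepsilon)$. Then some member of $H$ is kept entirely with probability greater than $1-\varepsilon$.

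**Lemma 5.4** *Let $L,t\ge2$ and $K\ge48\log(t/\varepsilon)$. Let $B$ be a random partial labelling of a finite set $V$, viewed as a set of at most $t$ pairs in $V\times[L]$. Suppose that $\Pr[S\subseteq B]\le(KL)^{-|S|}$ for all $S$. Then a uniformly random labelling of $V$ extends some possible value of $B$ with probability greater than $1-\varepsilon$.*

**Proof:** If every value of $B$ contains a member of $\mathcal G$, then $\sum_{S\in\mathcal G}(KL)^{-|S|}\ge1$. Bell's theorem thus gives the conclusion when each pair is kept independently with probability $1/L$.

Now switch the elements of $V$, one at a time, to a single uniform label. Given the other elements, success is either certain, or equivalent to this element receiving a label from some set of size $j\ge0$. The switch changes the probability of the latter event from $1-(1-1/L)^j$ to $j/L$, which is no smaller. □

## 6. Limits of Propagation

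### 6.1 Hidden Conflicts

We first reduce a conflict to a manageable size.

**Lemma 6.1** *Let $2\le h\le c(\Gamma)$. There is a network $P_0$ on at most $d^h$ variables, with distinct cost functions $w_1,\dots,w_h$ and possibly others, and there are feasible assignments $t^1,\dots,t^h$, such that $t^i$ minimizes all cost functions except $w_i$ and no feasible assignment minimizes them all.*

**Proof:** Take a conflict with at least $h$ elements and delete all other cost functions. Its minimality gives $t^1,\dots,t^h$. Merge two variables whenever each $t^i$ gives them equal values. At most $d^h$ variables remain.

Merging only restricts the feasible assignments, and it keeps the $t^i$. As $h\ge2$, each minimum is still attained by some $t^i$. Cost functions that become identical are kept once. This does not affect $w_i$, which is the only one not minimized by $t^i$. □

**Proposition 6.2** *There is a constant $\alpha_0$ with the following property. Let $2\le h\le c(\Gamma)$, let $G,n\ge2$ and $m\ge1$, and put $\Lambda=\alpha_0h^4\log^2G\,\log n$. If $n\ge d^h\Lambda m$, there is a family of feasible networks on $n$ variables, with a common value $\lambda^*$ of λ and with gap at least $m$, such that every sound circuit with at most $G$ gates outputs at most $\lambda^*+W\Lambda m^{1/h}$ on one of them.*

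**Proof:** Let $q=\lfloor\log G\rfloor+1$, $\ell=bq$, $\varepsilon=n^{-5h\ell}$ and $K=\lceil48\log(h\ell/\varepsilon)\rceil$. Put
$$\theta=h\lceil m^{1/h}\rceil,\qquad Q=\lceil24mh/\theta\rceil,\qquad L=1+(h-1)Q,\qquad U=2\ell KL\theta .$$
Since $hQ/2\le L\le hQ$ and $\theta\le mh$, we have $12mh^2\le L\theta\le25mh^2$. Choose $\alpha_0$ so that $\Lambda\ge50h^3\ell K$. Then $U\ge2m$ and $d^hhU\le n$.

*The base network.* For each $i\in[h]$, create a pool $V_i$ of $U$ disjoint copies of the variables and constraints of $P_0$. Each copy in $V_i$ carries the cost function $w_i$. The copies in $V_1$ also carry the cost functions other than $w_1,\dots,w_h$. To *link* two copies is to add equalities between their corresponding variables. Whatever links are added, λ equals $\lambda^*=U\lambda(P_0)$, because any feasible assignment of $P_0$ can be used in all copies.

*Positive tests.* The *positions* are the pairs $(j,i)\in[m]\times[h]$, with row $j$ and column $i$. Let σ be a uniformly random injection that maps each position of column $i$ into $V_i$. The network $P^\sigma$ links the consecutive copies of each row. Each row then reproduces $P_0$, so $\mathrm{gap}(P^\sigma)\ge m$.

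The terms are the restrictions of such injections that meet at most $\ell$ rows. The *support* of a term is the set of positions where it is defined. A query is a row, and the only reply answers it by the restriction of σ to that row.

*Negative tests.* The test $y$ gives each copy an independent uniform label in $[L]$, which determines a *color* in $[h]$. In $V_i$, one label has color $i$ and each other color has $Q$ labels. A copy in $V_i$ of color $i$ is *costly*.

The network $P_y$ links all copies of equal color in consecutive pools. Giving the assignment $t^i$ to all copies of color $i$ shows that
$$\mathrm{opt}(P_y)\le\lambda^*+W\cdot(\text{number of costly copies}).\tag{1}$$
The test accepts a term if each row of the term is monochromatic. Locality is immediate. We may take $\pi=n^{-h\ell}$, and $|\mathcal T|\le(m(U+1)^h)^\ell\le n^{2h\ell}$. Thus $G|\mathcal T|\varepsilon<\pi/2$.

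*Critical terms.* Let $a$ be ε-closed. Call a term *critical* if all its proper subsets have smaller values. Every term contains a critical term of the same value. Hence $\mathrm{val}_q(a,\sigma)<\mathrm{val}_\ell(a,\sigma)$ only if σ contains a critical term that meets more than $q$ rows.

Fix a support $J$, and put $R=\ell KL$ and $R_0=\ell Kh\le R$. For $I\subseteq J$, define $\omega(I)$ as a product over the rows met by $I$. A row with $t$ positions in $I$ contributes $R^t$ if $J$ contains the whole row, and $R_0R^{t-1}$ otherwise. We claim that the family $\mathcal F$ of critical terms with support $J$ has at most $\omega(J)$ members.

Suppose not. For a term κ with support $I\subseteq J$, let $\mathcal F_\kappa$ be the set of members containing κ. Choose κ to maximize $|\mathcal F_\kappa|\,\omega(I)$. The empty term scores more than $\omega(J)$, so $I\ne J$ and $\mathcal F_\kappa\neq\varnothing$.

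Call a position of $J\setminus I$ *free* if its row is neither contained in $J$ nor met by $I$. Let τ be uniform in $\mathcal F_\kappa$, and consider a set $I'\subseteq J\setminus I$ with $t_0$ free positions and $t_1$ others. By maximality, τ takes prescribed values on $I'$ with probability at most
$$\omega(I)/\omega(I\cup I')\le R_0^{-t_0}R^{-t_1}.\tag{2}$$

Fix labels for the copies in κ such that κ is accepted. Give each row met by $J$ a target color:

- a row met by $I$ takes its color in κ;
- a row of free positions takes the index of a column that $J$ omits in this row;
- any other row takes color 1.

For each position of $J\setminus I$, choose independently and uniformly a label that has the target color in its pool. A free position has $Q$ choices. Together with τ, these labels form a random partial labelling $B$ of the copies outside κ.

A given pair (copy, label) can come from at most $\ell$ positions. By (2) and $R_0Q\ge R$,
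$$\Pr[S\subseteq B]\le(\ell/R)^{|S|}=(KL)^{-|S|}.$$
By Lemma 5.4, the probability that $y$ accepts κ but no member of $\mathcal F_\kappa$ is less than ε. All these members have values greater than $a(\kappa)$. This contradicts closedness and proves the claim.

*Conclusion.* A term with support $J$ lies in σ with probability at most $(2/U)^{|J|}$. We sum $\omega(J)(2/U)^{|J|}$ row by row. We have $2R/U=1/\theta\le1/h$ and $2R_0/U\le1/(12mh)$. The nonempty subsets of one row therefore contribute
$$\theta^{-h}+\sum_{t=1}^{h-1}\binom ht\frac{2R_0}{U}\,\theta^{1-t}\ \le\ \frac1{4m}+\frac{(1+1/\theta)^{h-1}}{12m}\ \le\ \frac1{2m}.$$
We may thus take $\delta=\sum_{t>q}m^t(2m)^{-t}=2^{-q}<1/G$.

Let σ and τ be given by Lemma 5.3. Condition on $y$ accepting τ, which concerns at most $h\ell$ copies. The expected number of other costly copies is at most $hU/L=2h\ell K\theta$. With probability at least $1/2$, the total number is therefore at most
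$$4h\ell K\theta+h\ell\le10h^2\ell Km^{1/h}\le\Lambda m^{1/h}.$$
Some $y$ satisfies both this bound and $C(P^\sigma)\le C(P_y)$. Soundness and (1) conclude the proof. □

**Proof of Theorem 3.3, parts 2 and 3:** Apply Lemma 2.6 and Proposition 6.2 with $G=3T^2$. For part 2, take $h=c$. For part 3, take $h=\lceil\log m\rceil+1$. Then $m^{1/h}\le2$, $d^h=m^{O(1)}$ and $\Lambda=O(\log^4m\,\log^3T)$. □

The value $\lambda^*$ does not depend on the scheme. It is thus of no help to tune the scheme for a particular upper bound $k$.

### 6.2 Languages of Unbounded Width

**Proof of Theorem 3.3, part 4:** Fix $q\ge r$ such that $G=3T^2\le n^{q/2}$ for large $n$. Let $P_0$ be an infeasible network without cost functions, on $n_0$ variables, that has an $\ell$-strategy $\mathcal H$. Give each of its variables a separate pool of $U=\lfloor n/n_0\rfloor$ variables.

The test σ picks one variable uniformly in each pool, and $P^\sigma$ is the copy of $P_0$ on these variables. Terms are partial choices in at most $\ell$ pools, and a query reveals the choice in one pool.

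The test $y$ is a uniformly random assignment, and $P_y$ consists of all constraints that it satisfies. Thus $\mathrm{opt}(P_y)=0$. It accepts τ if $y\circ\tau\in\mathcal H$. Locality holds because $q\ge r$. Take $\pi=d^{-\ell}$, $\varepsilon=n^{-3\ell}$ and $R=d\lceil48\log(\ell/\varepsilon)\rceil$.

A closed map has at most $R^{|J|}$ critical terms with support $J$. Otherwise, choose κ to maximize $|\mathcal F_\kappa|R^{|\kappa|}$, as above. Fix values of $y$ on κ such that κ is accepted, and extend $y\circ\kappa$ to a member of $\mathcal H$ defined on $J$. This extension labels the remaining variables of a random member of $\mathcal F_\kappa$. Lemma 5.4 applies with $L=d$ and contradicts closedness.

We may therefore take $\delta=\sum_{t=q+1}^{\ell}(n_0R/U)^t=O((\log n/n)^{q+1})$. Since $|\mathcal T|\le(n+1)^\ell$, Lemma 5.3 applies for large $n$. It gives $C(P^\sigma)\le C(P_y)\le0$ for some σ and $y$. □

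## 7. Minimum Cut Networks

Over $\Gamma_{\rm cut}$, a sound scheme with $n^{O(s)}$ rules and steps reaches $\min\{s,\mathrm{opt}\}$. For every set of fewer than $s$ cost functions, it tests whether the rest of the network connects a variable fixed to 0 with one fixed to 1. We show that this enumeration is optimal up to the constant in the exponent.

**Theorem 7.1** *There is a constant $\gamma>0$ with the following property. Let $n$ be large enough and $960b\le s\le n^{1/41}$. Every sound circuit for $\Gamma_{\rm cut}$ with at most $n^{\gamma s}$ gates outputs at most $s$ on some network that consists of disjoint paths and has optimum greater than $n^{1/41}$.*

The new ingredient is the adversary. He decides where a path is cut as soon as the path is first queried, and so has many edges to choose from.

Let $M=\lfloor(n/2)^{1/40}\rfloor>n^{1/41}$ and
$$U=M^{40},\qquad q=\lfloor s/(480b)\rfloor\ge2,\qquad\ell=bq,\qquad\varepsilon=U^{-12\ell}\ge M^{-s}.$$
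Note that $\ell\le s/480\le M/480$. All estimates below assume that $M$ is large. The base network has $U$ disjoint *edges* $u$, each a cost function on two variables $u^-$ and $u^+$.

*Negative tests.* The test $y$ labels $s$ edges, drawn independently and uniformly, by a star $\star$. Every other edge gets an independent uniform label 0 or 1. The labels $0$, $1$, $\star$ give $(u^-,u^+)$ the values $(0,0)$, $(1,1)$, $(0,1)$. The network $P_y$ adds all constraints satisfied by these values, so $\mathrm{opt}(P_y)\le s$.

Terms are labellings of at most $3\ell$ edges, and $y$ accepts those that it extends. We have $|\mathcal T|\le U^{6\ell}$. We may take $\pi=U^{-3\ell}/2$, by asking the first draws to be the stars of the term and the other draws to avoid its edges.

*Positive tests.* The test σ fills $M$ rows of $M^{10}$ positions with distinct, uniformly random edges. For each row $u_1,\dots,u_h$, the network $P^\sigma$ adds the constraints $u_1^-=0$, $u_i^+=u_{i+1}^-$ and $u_h^+=1$. Its optimum is $M$.

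A reply *marks* one position in each row. The marked edge is labelled $\star$, the earlier ones 0 and the later ones 1. A query is a position. Its answer consists of the labelled edge at this position and the starred edge of its row. Locality holds with two queries.

Fix an ε-closed map $a$. We write $\tau+u$ for the term τ extended by a star on a new edge $u$. For $|\tau|\le2\ell$, define:

- $A(\tau)$, the set of edges $u$ outside τ with $a(\tau+u)=a(\tau)$;
- the *blockers* of τ, which are the inclusion-minimal 0/1 labellings ρ of at most $\ell$ edges outside τ with $a(\tau\cup\rho)>a(\tau)$.

**Lemma 7.2** *We have $|A(\tau)|\ge U/(2M)$, and τ has at most $M^{2t}$ blockers of size $t$.*

**Proof:** If $y$ accepts τ and no term of greater value, all its stars lie in $A(\tau)$ or in τ. Hence $((|A(\tau)|+2\ell)/U)^s>\varepsilon\ge M^{-s}$, which gives the first claim.

Suppose that the family $\mathcal F$ of blockers of size $t$ has more than $M^{2t}$ members. Choose κ to maximize $|\mathcal F_\kappa|M^{2|\kappa|}$. Then $|\kappa|<t$, and $a(\tau\cup\kappa)=a(\tau)$ by the minimality of blockers. For ρ uniform in $\mathcal F_\kappa$, the labelling $\rho\setminus\kappa$ contains a given $S$ with probability at most $M^{-2|S|}$.

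Fix the stars of $y$ and its labels on $\tau\cup\kappa$, so that this term is accepted. The labelling $\rho\setminus\kappa$ meets a star with probability at most $2s/M^2\le1/2$. Conditioned on avoiding the stars, it satisfies Lemma 5.4 with $L=2$ and $K=M^2/4$. So $y$ accepts some $\tau\cup\rho$ with probability greater than $1-\varepsilon$. This contradicts closedness at $\tau\cup\kappa$. □

For $0\le j\le\ell$ and $|\tau|+j\le2\ell$, consider the *walk* of $j$ steps from τ. It is defined by $\tau_0=\tau$ and $\tau_{i+1}=\tau_i+u$, with $u$ uniform in $A(\tau_i)$. For a set $Z$ of edges, let $f_Z(\tau,j)$ be the probability that one of $\tau_0,\dots,\tau_j$ has a blocker with all its edges in $Z$.

From now on, $Z$ is the set of the $M^{11}$ edges used by σ. Call σ *typical* if, for every such pair $(\tau,j)$ with $j\ge1$, every row contains an edge $u\in A(\tau)$ with
$$f_Z(\tau+u,j-1)\le f_Z(\tau,j)+1/M .\tag{3}$$

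**Lemma 7.3** *The test σ is typical with probability at least $1-M^{-3q}$.*

**Proof:** Fix τ, $j$ and a row. Write $A=A(\tau)$ and $g_Z(u)=f_Z(\tau+u,j-1)$. Let $\bar g_Z$ be the mean of $g_Z$ on $A$, so that $\bar g_Z\le f_Z(\tau,j)$. Call σ bad if $g_Z(u)>\bar g_Z+1/M$ for all $u\in A$ in the row. The row is a random sample, but $g_Z$ depends on it. We remove this dependence by subsampling.

Choose $M^4$ positions of the row at random. Let $E$ be the set of their edges, and put $Z'=Z\setminus E$ and
$$A'=\{u\in A:\ g_{Z'}(u)\le\bar g_{Z'}+1/(2M)\}.$$

Fix a bad σ and an edge $u\in A$ in the row. The blockers counted by $g_Z(u)$ have at most $\ell$ edges and avoid $u$. Given $u\in E$, each of them meets $E$ with probability at most $\ell M^{-6}$. The nonnegative difference $g_Z(u)-g_{Z'}(u)$ thus has conditional mean at most $\ell M^{-6}$. It exceeds $1/(2M)$ with conditional probability at most $2\ell M^{-5}$.

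The expected number of edges of $E$ where this happens is at most $2\ell/M\le1/2$. If there is none, then $E\cap A'=\varnothing$, because $\bar g_{Z'}\le\bar g_Z$. Therefore
$$\Pr[\sigma\text{ is bad}]\le2\Pr[E\cap A'=\varnothing].$$

The set $A'$ depends only on $Z'$. Markov's inequality gives $|A'|\ge|A|/(2M+1)$, so $|A'\setminus Z'|\ge U/(7M^2)$. Given $Z'$, the set $E$ is a uniform set of $M^4$ edges outside $Z'$. It misses $A'$ with probability at most $e^{-M^2/7}$. A union bound over at most $|\mathcal T|\ell M\le M^{M}$ choices of τ, $j$ and the row concludes the proof. □

For $|\tau|\le\ell$, call a set $S$ of edges *τ-heavy* if, with probability at least $(4M^{11})^{-|S|}$, it is the edge set of a blocker of some term in the walk of $\ell$ steps from τ. Heavy sets are nonempty and avoid the edges of τ. By Lemma 7.2, the number of those of size $t$ is at most
$$(\ell+1)M^{2t}(4M^{11})^t\le M^{15t}.$$
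If $Z$ contains no τ-heavy set, then $f_Z(\tau,\ell)\le\sum_{t\ge1}4^{-t}=1/3$.

**Lemma 7.4** *With probability at least $1-M^{-3q}$, the test σ has a tree of depth $q$ such that, for each outcome τ, the set $Z$ contains no τ-heavy set.*

**Proof:** Let τ be the union of the answers so far. As long as $Z$ contains a τ-heavy set, query all the positions of one such set, and call this a round. While at most $q$ queries have been made, $|\tau|\le2q\le\ell$. We bound the probability that some reply brings the total above $q$, stopping at the first round where this happens.

Record for each round the heavy set, the positions of its edges, the marks of the newly met rows, and the edges at those newly marked positions that were not queried. The earlier records determine τ. A round with $i$ queries thus has at most $(M^{15}M^{11}M^{10})^i$ choices for the first three entries. It has at most $U^{i'}$ choices for its $i'\le i$ additional edges.

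The round prescribes σ on $i+i'$ new positions, an event of conditional probability at most $(2/U)^{i+i'}$. Its total weight in a union bound is therefore at most $(4M^{-4})^i$. There are at most $2^t$ ways to split $t$ queries into rounds. The failure probability is at most $\sum_{t>q}(8M^{-4})^t\le M^{-3q}$. □

**Proof of Theorem 7.1:** Let σ satisfy Lemmas 7.3 and 7.4, and let τ be an outcome of the tree of Lemma 7.4. We show that $a(\tau)\ge\mathrm{val}_\ell(a,\sigma)$.

Answer an optimal tree of depth $\ell$ as follows. Keep the marks of τ and set $\tau_0=\tau$. When an unmarked row is queried after $i$ new marks, mark an edge $u$ given by (3) for $(\tau_i,\ell-i)$, and set $\tau_{i+1}=\tau_i+u$. After the last query we have $a(\tau_i)=a(\tau)$ and
$$f_Z(\tau_i,\ell-i)\le1/3+\ell/M<1 .$$
Hence $\tau_i$ has no blocker inside $Z$.

The outcome of the tree is contained in $\tau_i\cup\rho$, where ρ is a 0/1 labelling of at most $\ell$ edges of $Z$ outside $\tau_i$. As ρ contains no blocker, the outcome has value at most $a(\tau_i)=a(\tau)$, as required.

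We may thus take $\delta=2M^{-3q}$. Lemma 5.3 applies with $G=M^q$ and gives $C(P^\sigma)\le C(P_y)\le s$ for some σ and $y$. Finally, $M^q\ge n^{\gamma s}$ for $\gamma=1/(41\cdot960\,b)$. □

## 8. Comparison with Soft Arc Consistency

The networks of Theorem 7.1 are solved by moving costs once along each path, as directional arc consistency does on trees (Cooper & Schiex, 2004). They are also submodular, so VAC and OSAC give their optimum (Cooper et al., 2010). By Lemma 2.6, every sound polynomial scheme stays below a constant on one of them. No polynomial order-preserving strengthening of BAC$^\varnothing$ with rules of bounded arity can therefore match these consistencies.

One may hope that search compensates for this. A *search scheme* has additional input registers recording removed values, and is sound for the optimum over the remaining values. A *proof of the bound $k$* is a binary tree. Each internal node chooses a variable $x$ and a set $A\subseteq D$. Its two children remove $A$ and $D\setminus A$, respectively, from the domain of $x$. At each leaf, some run of at most $T$ steps gives $w_\varnothing\ge k$. The tree may depend arbitrarily on the network.

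The next result adapts the simulation of tree-like refutations by nested lookahead (Kullmann, 1999).

**Proposition 8.1** *For every search scheme with at most $T$ rules, and all $k$ and $N\ge2$, some sound circuit with $T^2n^{O(\log N)}$ gates outputs $k$ on every network that has a proof of the bound $k$ with at most $N$ leaves.*

**Proof:** We define order-preserving predicates $F_j(P,X)$, where $X$ is a set of removed values. Each implies that no feasible assignment avoiding $X$ costs less than $k$. The predicate $F_0$ tests whether the circuit of Lemma 2.6 reaches $k$.

To compute $F_{j+1}$, add $\{x\}\times(D\setminus A)$ to $X$ whenever $F_j(P,X\cup(\{x\}\times A))$ holds. After $nd$ passes over all pairs $(x,A)$, this gives a fixpoint $X^*$. Return $F_j(P,X^*)$. This is sound and uses $O(n^2)$ copies of $F_j$.

We claim that $F_j(P,X)$ holds if there is a proof from $X$ with fewer than $2^{j+1}$ leaves. This is clear for $j=0$. For $j+1$, walk down the proof, keeping the values removed at the current node inside $X^*$. At an internal node, one child has fewer than $2^{j+1}$ leaves. By induction and order preservation, the values removed by the other child belong to $X^*$, and we move to that child. We end at a leaf, so $F_j(P,X^*)$ holds.

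The circuit outputs $k$ if $F_{\lfloor\log N\rfloor}(P,\varnothing)$ holds, and 0 otherwise. □

**Corollary 8.2** *Let $n$ be large enough, and consider a search scheme with at most $T$ rules and at most $T$ steps per leaf.*

1. *If $c(\Gamma)\ge2$ and $T\le2^{n^{1/7}}$, then proving the bound $\mathrm{opt}(P)$ needs more than $2^{n^{1/7}}$ leaves on some feasible network $P$.*
2. *For $\Gamma_{\rm cut}$, polynomial $T$ and $s\le n^{1/41}$, proving the bound $s+1$ needs $2^{\Omega(s)-O(1)}$ leaves on some network of disjoint paths with optimum greater than $n^{1/41}$.*

**Proof:** For part 1, the circuit of Proposition 8.1 has $\log G=O(n^{1/7}\log n)$. Apply Proposition 6.2 with $h=2$ and $m=\lfloor n/(d^2\Lambda)\rfloor$, and take $k=\lambda^*+m$. Since $\Lambda^3=o(n)$, we have $W\Lambda m^{1/2}<m$. Part 2 follows in the same way from Theorem 7.1. □

## 9. Other Related Works

Bessière, Katsirelos, Narodytska, and Walsh (2009) showed that decompositions of propagators into clauses correspond to monotone Boolean circuits, and deduced that AllDifferent has no polynomial decomposition. Lemma 2.6 follows their idea, with ordered registers in place of Boolean ones.

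For crisp languages, the link between bounded width and small monotone circuits goes back to Feder and Vardi (1998), together with the characterization of bounded width by Barto and Kozik (2014). Cavalar and Oliveira (2023) give a dichotomy for Boolean languages. Section 6.2 is a form of the lifting argument of Garg, Göös, Kamath, and Sokolov (2020), with sunflowers as in Lovett, Meka, Mertz, Pitassi, and Zhang (2022). We know of no earlier classification of this kind for weighted languages.

The closest lower bounds concern perfect matching. Cavalar, Göös, Riazanov, Sofronova, and Sokolov (2025) proved that it needs monotone circuits of size $2^{n^{1/3-o(1)}}$, and Rao (2026) improved this to $2^{\Omega(\sqrt n)}$. Our colored tests generalize the odd cuts used by Razborov and by Cavalar et al., and we borrow from the latter the idea of applying the spread lemma to vertices. The case $h=2$ of Proposition 6.2 is close to their argument. For larger $h$, the separate weights given to complete and incomplete rows produce the exponent $1/h$.

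The matching bounds are exponential in a power of the size of the graph. Theorem 7.1 has a different form: its exponent is linear in the bound to be proved, and its base is the size of the network. Such bounds are classical for small cliques (Alon & Boppana, 1987). Here they hold for a problem that $s$ augmenting path searches solve.

The scheme of Section 4 combines three known ideas: disjoint conflict sets (Régin, Petit, Bessière, & Puget, 2001), partitions of the cost functions as in mini-buckets (Dechter & Rish, 2003), and hashing as in color-coding (Alon, Yuster, & Zwick, 1995).

## 10. Conclusions and Future Work

For finite languages with equality and constants, width and conflict number determine the worst-case strength of polynomial order-preserving propagation of bounded arity, up to polylogarithmic factors. Such propagation is exact only where crisp consistency followed by ∅-IC already is. Elsewhere it can guarantee at most about the square root of the remaining gap. Within this model, the strength of VAC and OSAC requires giving up order preservation.

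Our results do not cover propagators of unbounded arity, clause learning, branching on auxiliary variables, or procedures that obtain a unique result by other means, such as fixed tie-breaking. It remains to find the exact dependence on $\log T$ in Theorem 3.3, and to classify the languages without equality.
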